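# Logarithmic Hardness of the Max-Cut Surplus in Graphs and in Association Schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

The surplus of a graph is the amount by which its maximum cut exceeds half the number of edges. Semidefinite programming approximates it within a factor $O(\log n)$. We show that for some $c>0$ it is NP-hard to approximate the surplus within $c\log n$. Under randomized reductions, the same holds for unions of two classes of a symmetric association scheme with 17 classes, where the semidefinite program is a linear program of constant size. Without any complexity assumption, we obtain pairs of such schemes with equal intersection numbers for which the semidefinite bound is exact in one and overestimates the surplus by a factor $\Omega(\log n)$ in the other.

**Key words:** maximum cut problem, quadratic programming, association scheme, hardness of approximation

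## 1 Introduction

Let $W$ be the weight matrix of a graph on $n$ vertices, with zero diagonal, and let $L$ be its Laplacian. Up to a factor 4, the maximum cut and its semidefinite relaxation are
$$z_{mc}=\max\{x^TLx:\ x\in\{-1,1\}^n\},\qquad z_{psd}=\max\{\langle L,X\rangle:\ \operatorname{diag}X=\mathbf 1,\ X\succeq0\}.$$
Adding the triangle inequalities gives an intermediate bound $z_{psd-met}$. A random cut has expected value $\operatorname{tr}L$, so the part of the optimum that has to be earned is
$$s_{mc}:=z_{mc}-\operatorname{tr}L=\max_{x\in\{-1,1\}^n}(-x^TWx).$$
This is four times the *surplus*. We put $s_{psd}:=z_{psd}-\operatorname{tr}L$. If negative weights are allowed, computing $s_{mc}$ is the general problem of maximizing a quadratic form with zero diagonal over the cube.

For $W\ge0$, Goemans and Williamson [13] approximate $z_{mc}$ within $0.878$, and a recent preprint [20] shows that it is NP-hard to do better. For $s_{mc}$, Charikar and Wirth [7] find in polynomial time a cut with $-x^TWx=\Omega(s_{psd}/\log n)$; see also Nemirovski, Roos and Terlaky [19]. Alon, Makarychev, Makarychev and Naor [1] showed that the relaxation can lose this much. Arora, Berger, Hazan, Kindler and Safra [3] ruled out a factor $(\log n)^\gamma$ for some small $\gamma>0$, unless NP has quasi-polynomial algorithms. The strongest bound known to us is $(\log n)^{1/6-o(1)}$, due to Khot and Safra [18] under the same assumption. Khot and O'Donnell [17] determined the threshold, assuming the Unique Games Conjecture, when the surplus is a small constant fraction of the total weight.

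Association schemes entered the subject through the examples of Karloff [16] and of Alon and Sudakov [2], in which $z_{mc}=z_{psd}$. Goemans and Rendl [12] showed that for weights from a scheme, both $z_{psd}$ and $z_{psd-met}$ are linear programs. They proposed schemes as a testing ground for these relaxations and asked about the complexity of the maximum cut problem on them. They also asked how further inequalities might be aggregated without reference to the particular scheme. For general graphs, deciding whether $z_{mc}=z_{psd}$ is NP-complete; see [4].

We prove three results.

- For some $c>0$, it is NP-hard to approximate the surplus of an unweighted graph within $c\log n$ (Section 4). So the algorithm of [7] is optimal up to a constant factor unless P = NP.
- Under randomized reductions, it is NP-hard to distinguish $s_{mc}=s_{psd}$ from $s_{mc}=O(s_{psd}/\log n)$, even for unions of two classes of an association scheme with 17 classes (Section 5).
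- Every upper bound that depends only on the intersection numbers, and in particular $z_{psd-met}$, overestimates the surplus of some of these graphs by a factor $\Omega(\log n)$ (Section 6).

In our graphs the surplus is a vanishing fraction of the number of edges. The results therefore say nothing about the ratio $z_{mc}/z_{psd}$.

**Notation:** We write $J$ and $\mathbf 1$ for the all-ones matrix and vector, and $\mathbb F_q$ for the field of order $q$. A *sign vector* has all entries $\pm1$. For a real function $f$ on a finite set, $\operatorname{ms}(f)$ is the mean of $f^2$ and $\|f\|$ is the unnormalized Euclidean norm. Logarithms are to base 2.

## 2 Association Schemes

Nonzero symmetric 0,1-matrices $A_0,\dots,A_l$ form an association scheme with $l$ classes if

A1. $A_0=I$,

A2. $A_0+\dots+A_l=J$,

A3. their linear span $\mathcal A$ is closed under multiplication.

The structure constants of $\mathcal A$ in this basis are the *intersection numbers*. The Kronecker products of the matrices of two schemes again form a scheme.

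We use two facts from [12]. First, for $W\in\mathcal A$ of order $n$,
$$s_{psd}=n\,|\lambda_{\min}(W)|.\tag{1}$$
Thus $z_{mc}=z_{psd}$ exactly when the least eigenspace of $W$ contains a sign vector. Second, $z_{psd-met}$ is determined by the intersection numbers and the weights of the classes.

If $W$ is a single class of valency $k$, some optimal $X$ has the entry $\lambda_{\min}/k$ on every edge. Hyperplane rounding [13] then gives $s_{mc}\ge\frac2\pi nk\arcsin(|\lambda_{\min}|/k)\ge\frac2\pi s_{psd}$. An unbounded gap therefore needs at least two classes.

Our schemes come from placing Hadamard matrices on the blocks of a design. This device goes back to Goethals and Seidel [14]. The freedom in constructions of this kind was exploited by Fon-Der-Flaass [11] and by Cameron and Stark [6].

Take a Steiner system with blocks of size $q$, so that any two points lie in exactly one block. Suppose each point lies in $r>2q$ blocks. For each block $B$ choose any Hadamard matrix $H_B$ with columns indexed by $B$. Let $\Omega$ be the set of pairs $(B,h)$ such that $h$ or $-h$ is a row of $H_B$. Distinct elements $(B,h)$ and $(B',h')$ are related by

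- $A_1$ if $B=B'$ and $h'=-h$,
- $A_2$ if $B=B'$ and $h'\neq\pm h$,
- $A_3$ if $B\cap B'=\{p\}$ and $h_p=h'_p$,
- $A_4$ if $B\cap B'=\{p\}$ and $h_p\neq h'_p$,
- $A_5$ if $B\cap B'=\emptyset$.

Let $S$ be the matrix with entry $h_p$ in position $(p,(B,h))$ if $p\in B$, and zero otherwise. Orthogonality of the columns and of the rows of each $H_B$ gives
$$SS^T=2qr\,I,\qquad S^TS=q(I-A_1)+A_3-A_4 .\tag{2}$$
Let $\Gamma$ be the adjacency matrix of the block intersection graph. This graph is strongly regular, and $\Gamma+qI\succeq0$. The span of $I,A_1,\dots,A_5$ is also spanned by $I$, $A_1$, $S^TS$ and the three matrices $K\otimes J_{2q}$ with $K\in\{I,\Gamma,J\}$. We have
$$A_1^2=I,\qquad A_1(K\otimes J_{2q})=K\otimes J_{2q},\qquad SA_1=-S,\qquad S(K\otimes J_{2q})=0 .$$
Together with (2), this proves A3. So we have a scheme with five classes, and its intersection numbers depend only on $q$ and $r$.

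Let $\mathcal V$ be the column space of $S^T$. It consists of the functions
$$f_g(B,h)=q^{-1/2}\sum_{p\in B}h_p\,g(p),\tag{3}$$
where $g$ is a real function on the points. On the $2q$ elements belonging to $B$, the mean square of $f_g$ is $\operatorname{ms}(g|_B)$. Hence $\operatorname{ms}(f_g)=\operatorname{ms}(g)$.

Finally, $2A_4=\Gamma\otimes J_{2q}+q(I-A_1)-S^TS$. With $\theta:=q(r-1)\ge 2q^2$, this gives
$$A_4=-\theta I\ \text{ on }\mathcal V,\qquad A_4\succeq-q^2I\succeq-\tfrac{\theta}{2}I\ \text{ on }\mathcal V^\perp.\tag{4}$$

## 3 Flat Vectors and the Maximum Cut Problem

Now let $\Omega$ be any set of size $\nu\ge2$, and let $\mathcal V$ be any subspace of $\mathbb R^\Omega$. Define
$$\rho(\mathcal V):=\max\{\operatorname{ms}(f):\ f\in\mathcal V,\ \|f\|_\infty\le1\}.$$
This is at most 1, with equality exactly when $\mathcal V$ contains a sign vector. We turn $\rho(\mathcal V)$ into the surplus of a graph. Penalizing the distance to a subspace and then duplicating variables is a standard step; compare [3, 17].

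Call a symmetric matrix $M$ a *penalty matrix* for $\mathcal V$ if $M=-I$ on $\mathcal V$ and $M\succeq\nu I$ on $\mathcal V^\perp$. Write $f\in[-1,1]^\Omega$ as $f_1+f_2$ with $f_1\in\mathcal V$ and $f_2\perp\mathcal V$. Then
$$-f^TMf/\nu\le\operatorname{ms}(f_1)-\|f_2\|^2 .$$
If $\|f_2\|\ge1$, the right-hand side is at most 0. Otherwise $\|f_1\|_\infty\le2$. In both cases,
$$-f^TMf/\nu\le4\rho(\mathcal V).\tag{5}$$

Let $Q$ be the least power of two with $Q\ge12\nu^3$. The affine plane $\mathbb F_Q^2$ has $Q+1$ directions. Select $j\le Q$ of them, and join two distinct points if their line has a selected direction. This graph has valency $j(Q-1)$. Its eigenvalues on $\mathbf 1^\perp$ lie in $\{Q-j,-j\}$, so they have absolute value at most $Q$. For $1\le j\le Q$ it is strongly regular, and forms a scheme with two classes together with its complement.

Let $C$ be a symmetric matrix on $\Omega$ with integer entries in $[0,Q]$. For each unordered pair $\{\omega,\omega'\}$, including $\omega=\omega'$, select $C_{\omega\omega'}$ directions. Use the resulting graph as the $(\omega,\omega')$ block of a matrix $A$. We call $A$ a *blow-up* of $C$. It is the adjacency matrix of a simple graph on $n=\nu Q^2$ vertices. It acts as $(Q-1)C$ on the vectors $f\otimes\mathbf 1$, and has norm at most $\nu Q$ on their orthogonal complement.

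Suppose that $\Delta\ge\nu^2$ and that all entries of $C-\Delta M$ lie in $[-1,1]$, so that this matrix has norm at most $\nu$. Put $\Lambda=(Q-1)\Delta$. Decompose a sign vector orthogonally as $x=f\otimes\mathbf 1+x'$, where $f\in[-1,1]^\Omega$ records the averages of $x$ on the planes. Then
$$\left|x^TAx-Q^2\Lambda\,f^TMf\right|\le\nu Q\left(Q^2\|f\|^2+\|x'\|^2\right)=\nu Qn\le\frac{2n\Lambda}{\nu}.$$
If $C=\Delta M$, then $\mathcal V\otimes\mathbf 1$ belongs to the eigenvalue $-\Lambda$. No eigenvalue is smaller, because $\nu Q\le\Lambda$. Combining this with (5), we obtain:

**Proposition 1** *With $M,\Delta,C,\Lambda$ as above, every blow-up $A$ of $C$ satisfies*
$$s_{mc}\le\left(4\rho(\mathcal V)+2/\nu\right)n\Lambda.$$
*If $\mathcal V$ contains a sign vector, then $s_{mc}\ge(1-2/\nu)n\Lambda$. If $C=\Delta M$ and $\mathcal V\ne0$, then $\lambda_{\min}(A)=-\Lambda$, and its eigenspace contains $\mathcal V\otimes\mathbf 1$.*

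## 4 Exploiting Projection Games

A *projection game* consists of a bipartite multigraph with edge set $E$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(u,v)$. Here $u$ always denotes a left vertex and $v$ a right vertex, and no vertex is isolated. A labeling $\ell$ satisfies $e$ if $\pi_e(\ell(v))=\ell(u)$. The *value* of the game is the largest fraction of edges that can be satisfied.

Dinur and Steurer [9] proved the following. For every constant $c>0$, it is NP-hard to distinguish value 1 from value at most $(\log N)^{-c}$, where the size $N$ bounds both $|E|$ and $|\Sigma|$. This is the only hardness result we use, and we take $c=2$.

Let $t$ be the largest power of two with $t\le\log N$, and let $D$ be the least power of two with $D\ge N$. We may assume $t\ge100$. Call the game *satisfiable* if its value is 1, and *poor* if its value is at most $t^{-2}$. We will construct a subspace that contains a sign vector in the first case and has $\rho=O(1/t)$ in the second.

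Briët, Regev and Saket [5] also pass from a game to a subspace, by imposing linear consistency equations on a smooth game. We impose no equations and need no smoothness. Instead we hash the labels of $u$ into $t$ buckets and let each bucket be read from a neighbour of its own. This is in the spirit of Feige's partition systems [10] and their use for exact hitting sets in [15]. The difficulty is to offer enough choices of neighbours with only $2^{O(t)}N^{O(1)}$ coordinates. We do this by pairwise independent sampling [8] and the following observation.

Suppose that $\Pr(|Y|\ge2^j\sigma)\le8^{-j}$ for all integers $j\ge0$. Then $\mathbb EY^2\le\sigma^2+\sum_{j\ge0}4^{j+1}8^{-j}\sigma^2=9\sigma^2$. Hence:

**Lemma 2** *If $\sigma>0$ and $\mathbb EY^2\ge16\sigma^2$, then $\Pr(|Y|\ge\lambda\sigma)\ge\lambda^{-3}$ for some integer $\lambda\ge1$.*

We will also use that $\lambda^3\le3^\lambda$ for every integer $\lambda\ge1$.

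**The tests.** By duplicating labels we may take $\Sigma=\mathbb F_D$. Its additive characters are $\chi_\alpha(a)=(-1)^{\operatorname{Tr}(\alpha a)}$.

Run cyclically through $E$ for $D$ steps and record the left endpoints. This gives a list of $D$ left vertices. For each $u$, run cyclically through the edges at $u$ to get a list $e(u,k)$, $k\in\mathbb F_D$. If $u$ is drawn from the first list and $k$ is uniform, then $e(u,k)$ equals any given edge with probability in $(0,4/|E|]$. Let $p_v$ be the probability that its right endpoint is $v$.

Fix a map $\varphi_0:\mathbb F_D\to\{1,\dots,t\}$ with fibres of equal size. The $D^2$ *hash functions* $\varphi(b)=\varphi_0(c_0+c_1b)$, with $c_0,c_1\in\mathbb F_D$, have uniform and pairwise independent values.

A *probe* is a pair $\xi=(k,\alpha)\in\mathbb F_D^2$. Identify the set of probes with the field of order $D^2$, and fix distinct elements $\gamma_1,\dots,\gamma_D$ of that field. A *seed* is a pair of probes $(\xi',\xi'')$. It defines probes $\xi_j=\xi'+\gamma_j\xi''$, which are uniform and pairwise independent when the seed is uniform.

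A *schedule* is a tuple $(j_1,\dots,j_t)$ of positive integers with product at most $2^t$. In particular $j_i\le D$. The number of schedules is at most
$$\sum_{j_1,\dots,j_t\ge1}\left(\frac{2^t}{j_1\cdots j_t}\right)^2=4^t\left(\frac{\pi^2}6\right)^t\le8^t .$$
We list all schedules, with repetitions, in a list of length exactly $8^t$.

A *test* $\tau$ consists of an entry $u$ of the vertex list, a hash function $\varphi$, a seed, an entry of the schedule list, and signs $\varepsilon_1,\dots,\varepsilon_t$. The set $\mathcal T$ of tests has $D^7\,16^t\le D^{11}$ elements, a power of two.

The variables are vectors $y_v\in\mathbb R^\Sigma$, one for each right vertex. Given $u$, $\varphi$ and a probe $\xi=(k,\alpha)$ with $e(u,k)=e=(u,v)$, put
$$Y_i(\xi)=\sum_{a:\ \varphi(\pi_e(a))=i}\chi_\alpha(a)\,y_v(a),\qquad\text{and}\qquad\tau(y)=\sum_{i=1}^t\varepsilon_i\,Y_i(\xi_{j_i}).\tag{6}$$
Let $\mathcal V_0\subseteq\mathbb R^{\mathcal T}$ be the space of all vectors $(\tau(y))_\tau$. Reversing all signs shows that $\mathcal V_0\perp\mathbf 1$.

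Define
$$w_u(b)=\mathbb E_k\sum_{a:\ \pi_e(a)=b}y_v(a)^2,\qquad m_u=\sum_bw_u(b),$$
again with $e=e(u,k)=(u,v)$. Orthogonality of characters gives
$$\mathbb E_\xi\,Y_i(\xi)^2=\sum_{b:\ \varphi(b)=i}w_u(b).\tag{7}$$
Averaging first over the signs, we get
$$\mathbb E_\tau\,\tau(y)^2=\mathbb E_u\,m_u=\sum_vp_v\|y_v\|^2.\tag{8}$$

**Satisfiable games.** Let $\ell$ satisfy all edges, and let $y_v$ be the indicator vector of $\ell(v)$. In the double sum (6) over pairs $(i,a)$, exactly one term is nonzero: the one with $i=\varphi(\ell(u))$ and $a$ equal to the label of the vertex probed. So $\tau(y)=\pm1$ for every test.

**Poor games.** Suppose that $|\tau(y)|\le1$ for all $\tau$. Choosing the signs suitably gives
$$\sum_{i=1}^t|Y_i(\xi_{j_i})|\le1\tag{9}$$
for all $u$, hash functions, seeds and schedules. The schedule $(1,\dots,1)$ shows that $|Y_i(\xi)|\le1$ for every probe. It also shows that $|\sum_a\chi_\alpha(a)y_v(a)|\le1$ for all $v$ and $\alpha$, and hence $\|y_v\|\le1$.

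We may therefore label each $v$ at random so that it receives $a$ with probability at least $y_v(a)^2$. Give each $u$ a label $b$ maximizing $w_u(b)$. No edge has probability above $4/|E|$, and the game is poor, so
$$\mathbb E_u\max_bw_u(b)\le4/t^2.\tag{10}$$

We claim that for every $u$,
$$m_u\le\frac{512}t+16\,t\max_bw_u(b).\tag{11}$$
Suppose that this fails for some $u$. For random $\varphi$, the right-hand side of (7) has mean $m_u/t$. Its variance is at most
$$\frac1t\sum_bw_u(b)^2\le\frac{m_u^2}{16t^2}.$$
By Chebyshev's inequality, it is at least $m_u/(2t)\ge256/t^2$ with probability at least $3/4$. Fix $\varphi$ for which this holds for at least $3t/4$ indices $i$.

For each such $i$, Lemma 2 with $\sigma=4/t$ gives an integer $\lambda_i\ge1$ with
$$\Pr_\xi\left(|Y_i(\xi)|\ge4\lambda_i/t\right)\ge\lambda_i^{-3}.$$
Since $|Y_i|\le1$, we have $\lambda_i\le t/4$, and so $\lambda_i^3\le3^{t/4}\le D$. For a random seed, let $Z_i$ count the indices $j\le\lambda_i^3$ with $|Y_i(\xi_j)|\ge4\lambda_i/t$. Then $\mathbb EZ_i\ge1$, and pairwise independence gives $\mathbb EZ_i^2\le\mathbb EZ_i+(\mathbb EZ_i)^2$. By the Cauchy–Schwarz inequality, $\Pr(Z_i>0)\ge1/2$.

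Fix a seed with $Z_i>0$ for at least $3t/8$ indices. Among these choose a minimal set $R$ with $\sum_{i\in R}\lambda_i>t/4$. By minimality, $\sum_{i\in R}\lambda_i\le t/2$. For $i\in R$ let $j_i$ be an index counted by $Z_i$, and for $i\notin R$ let $j_i=1$. This is a schedule, because
$$\prod_ij_i\le\prod_{i\in R}3^{\lambda_i}\le3^{t/2}\le2^t.$$
But $\sum_i|Y_i(\xi_{j_i})|\ge\frac4t\sum_{i\in R}\lambda_i>1$, contradicting (9). This proves (11).

Now (8), (10) and (11) give $\mathbb E_\tau\,\tau(y)^2\le576/t$. We have shown:

**Proposition 3** *The space $\mathcal V_0$ can be constructed in polynomial time. If the game is satisfiable, then $\mathcal V_0$ contains a sign vector. If the game is poor, then $\rho(\mathcal V_0)\le576/t$.*

Let $\nu=|\mathcal T|$, and let $P$ be the orthogonal projection onto $\mathcal V_0$, a rational matrix computable in polynomial time. Since $\mathcal V_0\perp\mathbf 1$,
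$$M=(\nu+1)(J-P)+\nu I$$
is a penalty matrix for $\mathcal V_0$. Its entries lie in $[0,5\nu]$. Take $\Delta=\nu^2$, and obtain $C$ by rounding the entries of $\Delta M$ down.

By Propositions 1 and 3, a blow-up of $C$ has $s_{mc}\ge(1-2/\nu)n\Lambda$ if the game is satisfiable, and $s_{mc}\le(2304/t+2/\nu)n\Lambda$ if it is poor. Since $n=N^{O(1)}$, we have $\log n=O(t)$. This proves our first result.

**Theorem 4** *There is a constant $c>0$ such that it is NP-hard to approximate the surplus of a simple unweighted graph on $n$ vertices within a factor $c\log n$. The same therefore holds for the maximum over $\{-1,1\}^n$ of a quadratic form with zero diagonal.*

## 5 Hard Instances in Association Schemes

We now transfer Proposition 3 to the eigenspace (3) of a scheme from Section 2. First we collect all tests in one Hadamard matrix. Then we place copies of it at random in a Steiner system, so that the additional vectors in the eigenspace do not increase $\rho$ by more than a constant factor over the bound in Proposition 3.

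**The Hadamard matrix.** Let $\mathcal I$ be the set of all terms $\iota=(\tau,i,a)$ occurring in the sums (6). Each term has a test $\tau(\iota)$, a right vertex $v(\iota)$, a label $a(\iota)$ and a sign $\varepsilon(\iota)$, so that
$$\tau(y)=\sum_{\iota:\ \tau(\iota)=\tau}\varepsilon(\iota)\,y_{v(\iota)}(a(\iota)).$$
In a uniform test, the hash function is independent of the edge probed in position $i$. So the number of terms with a given pair $(v,a)$ is $t\cdot|\mathcal T|\,p_v/t=p_v|\mathcal T|$, whatever $a$ is. It follows that $|\mathcal I|=D|\mathcal T|$. It also follows that for each $c\in\mathbb F_D$ there is a permutation $\iota\mapsto\iota^c$ of $\mathcal I$ with $v(\iota^c)=v(\iota)$ and $a(\iota^c)=a(\iota)+c$.

Let $H'$ and $H''$ be Sylvester Hadamard matrices indexed by $\mathcal I$ and $\mathcal T$. Define a matrix $H$, with rows and columns indexed by $\mathbb F_D\times\mathcal I\times\mathcal T$, by
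$$H_{(c,\omega,\tau),(\beta,\iota,z)}=\chi_\beta\big(a(\iota)+c\big)\,\varepsilon(\iota^c)\,H'_{\omega,\iota}\,H''_{\tau,z}\,H''_{\tau(\iota^c),z}.$$
This is a variant of the Maiorana–McFarland construction of bent functions. Rows with different $c$ are orthogonal, as one sees by summing over $\beta$. For equal $c$, orthogonality follows from that of $H'\otimes H''$. So $H$ is a Hadamard matrix of order $q=(D|\mathcal T|)^2$, a power of 4.

Give the column $(\beta,\iota,z)$ the *colour* $\kappa(\beta,\iota,z)=(v(\iota),\beta)$. The colour $(v,\beta)$ occupies a fraction $p_v/D$ of the columns. Its number of columns is a multiple of $|\mathcal T|$, and hence of $t$.

Any real function $\zeta$ on the colours can be written uniquely as $\zeta(v,\beta)=\sum_a\chi_\beta(a)y_v(a)$. By Parseval's identity and (8), $\operatorname{ms}(\zeta\circ\kappa)=\mathbb E_\tau\,\tau(y)^2$. Summing over $\beta$ and $z$ gives
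$$q^{-1/2}\big(H(\zeta\circ\kappa)\big)_{(c,\omega,\tau)}=\sum_{\iota:\ \tau(\iota^c)=\tau}H'_{\omega,\iota}\,\varepsilon(\iota^c)\,y_{v(\iota^c)}(a(\iota^c)).$$
This is the sum $\tau(y)$ with the signs of some terms changed. When $\omega$ is the all-ones row of $H'$, it is $\tau(y)$ itself. When $y$ comes from a satisfying labeling, $\zeta$ is a sign vector and the sum has exactly one nonzero term. With Proposition 3 we conclude:

**Proposition 5** *If the game is satisfiable, there is a sign vector $\zeta$ for which $q^{-1/2}H(\zeta\circ\kappa)$ is a sign vector. If the game is poor, then every real $\zeta$ satisfies*
$$\|q^{-1/2}H(\zeta\circ\kappa)\|_\infty^2\ge\frac t{576}\operatorname{ms}(\zeta\circ\kappa).$$

**The Steiner system.** Identify the columns of $H$ with $\mathbb F_q$. Let $\Theta=\mathbb F_q^8$, and give $i\in\Theta$ the colour $\kappa(i_1)$ of its first coordinate. Let $F$ be the field of order $q^{17}$, and fix distinct elements $\delta_i\in F$ for $i\in\Theta$. The point set is $\Theta\times F$, and the point $(i,x)$ inherits the colour of $i$.

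Each pair $(\eta,\eta')\in F^2$ defines a *transversal* $\{(i,\eta+\delta_i\eta'):i\in\Theta\}$, which we identify with $\Theta$. Two points with different $i$ lie in exactly one transversal. The blocks are of two kinds.

B1. For each transversal, independently choose a uniformly random colour-preserving permutation $\psi$ of $\Theta$. Take as blocks the images under $\psi$ of all affine lines of $\Theta$.

B2. In each set $\{i\}\times F$, take the affine lines of $F$ as a vector space over $\mathbb F_q$.

For every outcome this is a Steiner system, with blocks of size $q$ and $r=(q^{25}-1)/(q-1)$.

On a line of $\Theta$, the first coordinate is either bijective or constant. In the first case we use $H$ on the resulting block, matching the point $\psi(i)$ with the column $i_1$. This matching preserves colours. All other blocks are monochromatic. On these we use the Kronecker power of $J_4-2I$ of order $q$, a Hadamard matrix with all row sums $\sqrt q$.

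Let $\mathcal V$ be the eigenspace (3) of the resulting scheme. If the game is satisfiable, let $g(p)$ be the value of the sign vector $\zeta$ of Proposition 5 at the colour of $p$. Then $f_g$ is a sign vector, whatever permutations were chosen.

Now let the game be poor. Call $g$ *critical* if its values are integer multiples of $q^{-1/2}$ in $[-\sqrt q,\sqrt q]$ and $\operatorname{ms}(g)\ge2\cdot10^4/t$. Fix a critical $g$. We bound the probability that $\|f_g\|_\infty\le2$.

The restrictions $G$ of $g$ to the transversals satisfy $\operatorname{ms}(G)\le q$, and the average of $\operatorname{ms}(G)$ is $\operatorname{ms}(g)$. So $\operatorname{ms}(G)\ge10^4/t$ on a fraction at least $10^4/(tq)\ge q^{-2}$ of the transversals. Consider one of these transversals, and one line of $\Theta$ on which the first coordinate is bijective.

The points of the corresponding random block are sampled without replacement from colour classes of size at least $q^7$. Hence the values of $g$ on the block are within total variation distance $q^2/q^7=q^{-5}$ of independent variables $G_x$, $x\in\mathbb F_q$. Here $G_x$ is the value of $G$ at a uniform point of colour $\kappa(x)$.

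Let $\zeta$ record the means of $G$ on the colour classes, and put $\mu=q^{-1}\sum_x\operatorname{Var}G_x$. Then
$$\operatorname{ms}(G)=\operatorname{ms}(\zeta\circ\kappa)+\mu .$$
For a row $h$ of $H$, the variable $Z=q^{-1/2}\sum_xh_xG_x$ has mean $q^{-1/2}h^T(\zeta\circ\kappa)$ and variance $\mu$. We show that for some row,
$$\Pr(|Z|>2)\ge\frac1{8q^4}.\tag{12}$$

Suppose first that $\mu\le200/t$. Then $\operatorname{ms}(\zeta\circ\kappa)\ge9800/t$, so by Proposition 5 some row has $|\mathbb EZ|\ge4$. Chebyshev's inequality gives $\Pr(|Z|\le2)\le\mu/4\le1/2$, which implies (12).

Suppose next that $\mu>200/t$. Take any row, and let $Z'$ be an independent copy of $Z$. Split the columns into $t$ groups, each containing a fraction $1/t$ of every colour. The differences $G_x-G'_x$ are symmetric, so the signs $h_x$ do not affect their distribution. Therefore $Z-Z'$ is a sum of $t$ independent copies of a symmetric variable $Y$ with
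$$\mathbb EY^2=2\mu/t\ge16\,(5/t)^2,\qquad|Y|\le2q/t.$$
Lemma 2 gives an integer $\lambda\ge1$ with $\Pr(Y\ge5\lambda/t)\ge1/(2\lambda^3)$. The bound on $|Y|$ forces $\lambda\le q$.

Let $k=\lceil t/\lambda\rceil\le t$. With probability at least $\frac12(2\lambda^3)^{-k}$, the first $k$ summands are all at least $5\lambda/t$ and the others have a nonnegative sum. In that event $Z-Z'\ge5$, so $|Z|>2$ or $|Z'|>2$. Since $2\lambda^3\le6^\lambda$ and $6^t\le q$,
$$(2\lambda^3)^k\le2\lambda^3\,(2\lambda^3)^{t/\lambda}\le2q^3\,6^t\le2q^4.$$
This proves (12) in the second case.

Thus each transversal under consideration produces a value $|f_g|>2$ with probability at least $1/(8q^4)-q^{-5}\ge q^{-5}$. There are at least $|F|^2q^{-2}=q^{32}$ such transversals, and their permutations are independent. Hence
$$\Pr(\|f_g\|_\infty\le2)\le\exp(-q^{27}).$$
There are at most $(2q+1)^{q^{25}}\le\exp(q^{26})$ critical functions. So with probability at least $9/10$, every critical $g$ has $\|f_g\|_\infty>2$.

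Assume that this happens, and let $g$ be any real function with $\|f_g\|_\infty\le1$. Then $\operatorname{ms}(g|_B)\le1$ on every block, so $|g|\le\sqrt q$. Round the values of $g$ away from zero to multiples of $q^{-1/2}$. This changes each value of $f_g$ by at most 1, so the rounded function is not critical. Rounding does not decrease the mean square, and therefore $\operatorname{ms}(f_g)=\operatorname{ms}(g)<2\cdot10^4/t$. We have proved:

**Proposition 6** *If the game is satisfiable, then $\mathcal V$ always contains a sign vector. If the game is poor, then $\rho(\mathcal V)\le2\cdot10^4/t$ with probability at least $9/10$.*

**The graph.** Let $\nu=|\Omega|$ be the order of this scheme, and let $Q$ be as in Section 3. Note that $3\le\theta<\nu$. Choose the least integer $j$ for which
$$\Delta:=j\theta-j'\ge\nu^2,\qquad\text{where }j':=Q+1-j .$$
Increasing $j$ by one increases $\Delta$ by $\theta+1$, so $\Delta\le2\nu^2$. From $j=(Q+1+\Delta)/(\theta+1)$ we get $1\le j\le Q/2$, and so $j'\ge6\nu^3$.

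Put $C=jA_4+j'I$. By (4), $C=-\Delta I$ on $\mathcal V$. On $\mathcal V^\perp$ its eigenvalues are at least
$$j'-j\theta/2=(j'-\Delta)/2\ge\nu\Delta .$$
Hence $C/\Delta$ is a penalty matrix for $\mathcal V$.

Let $B_1$ be the graph on $\mathbb F_Q^2$ given by $j$ directions, and $B_2$ the graph given by the other $j'$ directions. Then
$$A=A_4\otimes B_1+I\otimes B_2$$
is a blow-up of $C$. It is the union of two classes of the product scheme, which has $6\cdot3-1=17$ classes.

By (1) and Proposition 1, $s_{psd}=n\Lambda$. A sign vector in $\mathcal V$ gives $s_{mc}=s_{psd}$, and in every case $s_{mc}\le(4\rho(\mathcal V)+2/\nu)\,s_{psd}$. All sets in the construction have size $N^{O(1)}$, so it takes polynomial time and $\log n=O(t)$. Proposition 6 now yields our second result.

**Theorem 7** *There are a constant $K$ and a randomized polynomial-time algorithm with the following property. Given a 3SAT formula, the algorithm outputs a symmetric association scheme with 17 classes on $n$ points, and a graph that is the union of two of its classes.*

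- *If the formula is satisfiable, then always $z_{mc}=z_{psd}$.*
- *If it is not, then $s_{mc}\le K\,s_{psd}/\log n$ with probability at least $2/3$.*

*Consequently, there is $c>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm approximates the surplus of these graphs within $c\log n$, even when the scheme is given.*

## 6 Constraint Aggregation

The numbers $q,r,Q,j$ in Section 5 depend only on $N$, and hence so do the intersection numbers of the final scheme. The game affects only the choice of the blocks and of the Hadamard matrices.

Take two vertices joined by $N$ parallel edges, with an alphabet of size $N$ and a constant map on each edge. If the constants are all equal, the game is satisfiable. If they are all different, its value is $1/N$, and it is poor. Applying the construction to these two games gives a statement that needs no complexity assumption.

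**Corollary 8** *For infinitely many $n$ there are two symmetric association schemes on $n$ points, with 17 classes and the same intersection numbers, having the following property. The union of two specified classes has $z_{mc}=z_{psd}$ in the first scheme, and $s_{mc}\le K\,s_{psd}/\log n$ in the second.*

Any upper bound on $z_{mc}$ computed from the intersection numbers and class weights takes the same value on these two graphs. That value is at least $z_{psd}$. In particular, the second graph has $z_{psd-met}=z_{psd}$, so the triangle inequalities leave its logarithmic gap unchanged. The same is true of any further inequalities whose aggregated form depends only on the intersection numbers. To improve the bound for this graph, an aggregation must use information about the particular scheme.

We have not tried to minimize the number of classes or to determine the best constant $c$. We do not know whether the reduction in Theorem 7 can be made deterministic.
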